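# A note on Markovian couplings of Gibbs sampling for nearly flat nonparametric mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Escobar's random-scan Gibbs sampler for a Dirichlet process mixture with $n$ observations, a fixed scale parameter and a nonatomic base measure. Suppose that the likelihood of each observation varies by a factor of at most $1+\varepsilon$. If $\varepsilon=O(\sqrt{\log n/n})$, some Markovian coupling meets in a time polynomial in $n$ and the mixing time. If $\varepsilon$ exceeds $n^{-1/2}$ by a large enough power of $\log n$, there are models, depending on $n$, which mix in $n^5$ steps but for which every Markovian coupling needs superpolynomial time.

*Key words and phrases:* Dirichlet process, Gibbs sampler, Markovian coupling, perfect sampling.

## 1 Introduction.

In a Dirichlet process mixture, the observations have density $\int f(x\mid\theta)\,dG(\theta)$, and $G$ has a Dirichlet process prior. The posterior is commonly explored by the Gibbs sampler of Escobar (1994) or one of its descendants. Couplings of such samplers are used to bound their convergence rates, and also for perfect sampling (Propp and Wilson, 1996) and unbiased estimation (Trippe, Nguyen and Broderick, 2021).

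Petrone, Roberts and Rosenthal (1998) used coupling to prove uniform ergodicity for bounded kernels. Their bound is polynomial in the sample size $n$ only for the random scan with a *flat* likelihood, that is, when $f(x_i\mid\theta)$ is constant. They noticed that several other coupling arguments, and stochastic monotonicity too, appear to need essentially the same condition. We ask whether this reflects a limit of the method. How flat must the likelihood be to guarantee that a fast sampler also has a fast coupling?

An unrestricted coupling can always attain the true rate (Griffeath, 1975), so the question concerns Markovian couplings, which are built one step at a time. These can be inefficient (Burdzy and Kendall, 2000). The closest earlier result is that of Kumar and Ramesh (2001), who showed that they can all be exponentially slow for a rapidly mixing chain on matchings. We follow their plan of finding a distance which drifts upwards under every coupling. We know of no earlier result of this kind for mixture posteriors.

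We show (Section 3) that, for the random scan with a fixed scale parameter, the tolerable departure from flatness is $n^{-1/2}$, up to logarithmic factors. Within that range, coupling recovers the mixing time up to a polynomial in every model (Theorem 1). Beyond it, we construct models which mix rapidly and defeat every Markovian coupling (Theorem 2). In these models coupling from the past is slow as well, and no partial order with a greatest or least element makes the natural finite reductions of the sampler monotone. Section 4 contains examples.

## 2 The Markov chains.

Let $G\sim\mathcal D(MG_0)$, where $M>0$ and $G_0$ is a nonatomic distribution on $\Theta$. Given $G$, the parameters $\theta_1,\ldots,\theta_n$ are independent with law $G$, and $x_i$ has density $f(\cdot\mid\theta_i)$. Write $f_i(\theta)=f(x_i\mid\theta)$, and let $\pi$ be the posterior law of $(\theta_1,\ldots,\theta_n)$.

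**The sampler.** One step picks $i$ uniformly and redraws $\theta_i$ from the distribution proportional to
$$f_i(\theta)\Big(MG_0+\sum_{j\ne i}\delta_{\theta_j}\Big)(d\theta).$$
Call this kernel $P$. Its mixing time is
$$\tau=\min\{t:\ \sup_\theta\|P^t(\theta,\cdot)-\pi\|\le 1/4\},$$
where the norm is total variation. Recall that the distance after $j\tau$ steps is at most $2^{-j}$.

For $0<\varepsilon\le1$, we call the model, with its data, *$\varepsilon$-flat* if
$$0<\sup_\theta f_i(\theta)\le(1+\varepsilon)\inf_\theta f_i(\theta),\qquad i=1,\ldots,n.$$

**Couplings.** A *Markovian coupling* is a pair of processes $(X_t,Y_t)$, adapted to a filtration $(\mathcal F_t)$, such that
$$\mathcal L(X_{t+1}\mid\mathcal F_t)=P(X_t,\cdot),\qquad \mathcal L(Y_{t+1}\mid\mathcal F_t)=P(Y_t,\cdot).$$
Such couplings are also called causal or co-adapted. The joint move may depend on the whole past, and the two chains may update different coordinates. The meeting time is $T=\inf\{t:X_t=Y_t\}$.

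**The label chain.** Suppose that $\Theta$ is divided into $k$ cells of equal $G_0$-mass, and that each $f_i$ takes a constant value $f_i(c)$ on cell $c$. The *label* $z_i$ is the cell containing $\theta_i$. Put
$$\alpha=M/k,\qquad n_c=\#\{i:z_i=c\},\qquad g_c=\frac{\alpha+n_c}{M+n}.$$
The labels form a random-scan Gibbs sampler of their own, whose stationary law we also denote by $\pi$. An update of coordinate $i$ gives it label $c$ with probability
$$p_i(c)\propto\big(\alpha+n_c-1_{\{z_i=c\}}\big)f_i(c).\tag{1}$$
Given this label, the new value is a fresh draw from the cell with probability at least $\alpha/(\alpha+n)$. Otherwise it is copied from a uniformly chosen other coordinate with label $c$.

## 3 Results.

We begin with the positive result. Its coupling makes no attempt to bring the chains closer together. It offers them the same fresh values and waits until one value has taken over both.

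**Theorem 1** *Suppose that the model is $\varepsilon$-flat and $n\ge M+1$. There is a Markovian coupling such that, from every pair of starting points,*
$$\mathbf E(T)\le C\,\tau^3\,(en)^{3M}\,e^{3n\varepsilon^2/8},$$
*where $C$ is an absolute constant.*

**Proof.** Each $\log f_i$ ranges over an interval of length at most $\varepsilon$. For any distribution $G$, Hoeffding's lemma and then Jensen's inequality give
$$\prod_i\int f_i\,dG\le e^{n\varepsilon^2/8}\exp\Big(\int\sum_i\log f_i\,dG\Big)\le e^{n\varepsilon^2/8}\int\prod_i f_i\,dG.$$
Averaging over the prior, the marginal likelihood is at most $e^{n\varepsilon^2/8}\int\prod_i f_i\,dG_0$. Therefore
$$\pi(\theta_1=\cdots=\theta_n)\ge e^{-n\varepsilon^2/8}\prod_{j=1}^{n-1}\frac{j}{M+j}\ge e^{-n\varepsilon^2/8}(en)^{-M}=:p.$$

A step of $P$ can be carried out as follows. Draw $V\sim G_0$, pick $i$, and set $\theta_i=V$ with probability
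$$\frac{Mf_i(V)}{M\int f_i\,dG_0+\sum_{j\neq i}f_i(\theta_j)}\le\frac{2M}{M+n-1}\le1.$$
Otherwise copy $\theta_j$, $j\ne i$, with probability proportional to $f_i(\theta_j)$.

Let $t=\tau\lceil\log_2(2/p)\rceil$. Under $\pi$, any specified value occurs with probability zero. Hence, from any start, with probability at least $p/2$ all coordinates at time $t$ share a value which was not present initially. That value is one of the draws $V_1,\ldots,V_t$.

Start two chains independently from $\pi$. Give them the same $V_1,\ldots,V_t$, and make their other choices independently. Conditionally on these draws, the chains are independent and identically distributed. If $a_u$ is the conditional probability that a chain ends at $(V_u,\ldots,V_u)$, then
$$\mathbf P(X_t=Y_t)\ge\mathbf E\sum_{u\le t}a_u^2\ge\frac1t\Big(\mathbf E\sum_{u\le t}a_u\Big)^2\ge\frac{p^2}{4t}.$$

From arbitrary starting points, first run the chains independently for $t'=\tau\lceil\log_2(16t/p^2)\rceil$ steps. Their joint law is then within $p^2/(8t)$ of $\pi\otimes\pi$, so the next $t$ steps produce a meeting with probability at least $p^2/(8t)$. Repeating this cycle gives
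$$\mathbf E(T)\le 8t(t+t')/p^2\le C(\tau/p)^3.\qquad\diamond$$

Thus, for fixed $M$ and $\varepsilon=O(\sqrt{\log n/n})$, polynomial mixing can always be certified by a Markovian coupling. The next theorem shows that the exponent $1/2$ cannot be lowered.

**Theorem 2** *Fix $M>0$, and let $n$ be sufficiently large, depending only on $M$. Let $0<\varepsilon\le1$, and let $K$ be an integer with*
$$(\log n)^4\le K\le(n\varepsilon^2)^{1/400}.$$
*There is an $\varepsilon$-flat model, with $G_0$ uniform on $[0,1)$, such that $\tau\le n^5$, while every Markovian coupling started from two independent draws from $\pi$ satisfies*
$$\mathbf P(T\le e^K)\le e^{-K}.$$

For $\varepsilon=n^{-1/2}(\log n)^{801}$ the meeting time is already superpolynomial. For $\varepsilon=n^{-1/2+a}$ with $0<a\le1/2$, we may take $K=\lfloor n^{a/200}\rfloor$.

The idea is to make the drift of the cell counts contract in Euclidean norm, which leads to rapid mixing, but expand sparse vectors in $\ell^1$ norm. A coupled step changes the difference of the counts in at most four cells, and for that reason it is the $\ell^1$ behaviour that controls the coupling.

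We describe the model and then prove four lemmas. Constants, including those in $O(\cdot)$, depend only on $M$, and $n$ is large throughout.

**The model.** Choose a prime $q\in[K^{12},2K^{12}]$, and divide $[0,1)$ into $k=q^2+q+1$ equal cells. Index the cells by the one-dimensional subspaces of $\mathbb F_q^3$. Set $N_{bc}=1$ if $b$ and $c$ are orthogonal, and $N_{bc}=0$ otherwise. The matrix $N$ is symmetric, each column has $q+1$ ones, and two distinct columns share exactly one of them. Hence $N^2=qI$ on $H=\{v:\sum_cv_c=0\}$.

Put $\rho=K/q$ and $Q=I+\rho N$. On $H$, the eigenvalues of $Q$ lie in $[1/2,2]$, and $Q^{-1}=(I-\rho N)/(1-\rho^2q)$. In particular,
$$|v|_\infty\le2K|Qv|_\infty,\qquad v\in H.\tag{2}$$
Let $B$ be the symmetric matrix which equals $Q^{1/2}$ on $H$ and annihilates constant vectors. Its entries are at most $2$ in absolute value. Define
$$\Lambda=k^2K^8,\qquad r=\lfloor n/(2k)\rfloor,\qquad s=\sqrt{\Lambda/(2r)}.$$
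Then $s^2=O(K^{80}/n)$, and
$$k=O(n^{0.06}),\qquad\Lambda=O(n^{0.14}),\qquad n^{-1/2}\le s=O(n^{-0.4}).\tag{3}$$

The sample space consists of a symbol $0$ and $2k$ symbols $(j,\pm)$. For $\theta$ in cell $c$, let
$$f(0\mid\theta)=\tfrac12,\qquad f((j,\pm)\mid\theta)=\frac{1\pm sB_{jc}}{4k}.$$
The data contain each $(j,\pm)$ exactly $r$ times, and the remaining observations equal $0$. The model is $\varepsilon$-flat because $8s\le\varepsilon$. After rescaling each likelihood, $f_i(c)=1+s\xi_i(c)$, where
$$\xi_i\in H,\qquad|\xi_i|_\infty\le2,\qquad\sum_i\xi_i=0,\qquad s^2\sum_i\xi_i\xi_i^{\top}=\Lambda B^2.\tag{4}$$

Let $W_c$ be the $G$-mass of cell $c$, and write $v_c=W_c-1/k$. Under the posterior, given $W$, the labels are independent and
$$\mathbf P(z_i=c\mid W)=\frac{W_cf_i(c)}{W\cdot f_i}\le2W_c.\tag{5}$$
By (4), the log-likelihood of $W$ is $-\frac\Lambda2v\cdot Qv+O(ns^3)$, and $ns^3\to0$. So the posterior density of $W$ is within a factor of $2$ of the probability density
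$$\nu(W)\propto\prod_c(kW_c)^{\alpha-1}\exp\Big(-\frac\Lambda2\,v\cdot Qv\Big).\tag{6}$$

This density is unbounded at the faces of the simplex. The first lemma will show that the faces do not trap the sampler. Put $h=1/(kK^3)$ and, for $a\ne b$,
$$\Omega=\{|Qv|_\infty\le h\},\qquad E_{ab}=\{W_b\ge1/(2k),\ (Qv)_b-(Qv)_a>h\}.$$
The set $\Omega$ is convex. By (2), $|v|_\infty\le2/(kK^2)$ on $\Omega$.

**Lemma 1** *The sets $E_{ab}$ cover the complement of $\Omega$, and $\nu(E_{ab}\mid W_c,\ c\ne a,b)\le e^{-4K}$.*

**Proof.** Suppose that $W$ lies in no $E_{ab}$. Call $c$ heavy if $W_c\ge1/(2k)$, and light otherwise. Let $m=\min_c(Qv)_c\le0$. Heavy cells satisfy $(Qv)_c-m\le h$, and light cells satisfy $v_c<0$. Thus
$$\tfrac12|v|_2^2\le v\cdot Qv=\sum_cv_c\big((Qv)_c-m\big)\le h\sqrt k\,|v|_2,$$
so $|v|_2\le2h\sqrt k$ and $|Qv|_2\le4h\sqrt k$. The first bound shows that at most $16k/K^6\le k/2$ cells are light. The second then gives a heavy cell with $|(Qv)_c|\le6h$, whence $m\ge-7h$.

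It follows that every cell satisfies
$$|v_c|\le\rho|(Nv)_c|+7h.\tag{7}$$
Indeed, $|(Qv)_c|\le7h$ for heavy cells, while $0>v_c\ge m-\rho(Nv)_c$ for light ones. Sum (7) over the support of a row of $N$, and use Cauchy–Schwarz and $|Nv|_2=\sqrt q\,|v|_2$. This gives
$$|Nv|_\infty\le\rho(q+1)|v|_2+7h(q+1)=O(Khq).$$
Substituting back into (7), $|v|_\infty=O(K^2h)<1/(2k)$. Hence all cells are heavy, and the entries of $Qv$ differ by at most $h$. Since they sum to zero, $W\in\Omega$.

Now fix $W_c$ for $c\neq a,b$, and write $W_a=w$, $W_b=\sigma-w$. The conditional density of $w$ is proportional to $\beta(w)e^{\psi(w)}$, where
$$\beta(w)=(w(\sigma-w))^{\alpha-1}\ge1,\qquad\psi'=\Lambda\big((Qv)_b-(Qv)_a\big),\qquad-4\Lambda\le\psi''<0.\tag{8}$$
If the section of $E_{ab}$ is nonempty, it is an interval from $0$ to some $w_0\le\sigma-1/(2k)$, and $\psi'(w_0)\ge\Lambda h$. Its unnormalised mass is at most $(2k/\alpha)e^{\psi(w_0)}$. On $[w_0+h/16,\,w_0+h/8]$ we have $\psi\ge\psi(w_0)+\Lambda h^2/32$. Since $\Lambda h^2=K^2$, the conditional probability is at most
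$$\frac{32k}{\alpha h}\,e^{-K^2/32}\le e^{-4K}.\qquad\diamond$$

To bound the mixing time, we condition on a variable which makes the coordinates independent, as Bauerschmidt and Bodineau (2019) do for spin systems. We use two standard inequalities.

- If a density on a convex set has $-\nabla^2\log(\text{density})\ge I$, then $\operatorname{Var}F\le\mathbf E|\nabla F|^2$ (Brascamp and Lieb, 1976).
- If the coordinates of $z$ are independent, then $\operatorname{Var}F\le\sum_i\mathbf E\operatorname{Var}(F\mid z_{-i})$ (the Efron–Stein inequality).

**Lemma 2** *We have $\tau\le n^5$.*

**Proof.** Let $F$ be a function of the labels. Put $\bar F(W)=\mathbf E(F\mid W)$ and $D=\mathbf E_\nu\operatorname{Var}(F\mid W)$. The derivative of $\bar F$ in a direction $u\in H$ is the conditional covariance of $F$ with $\sum_iu_{z_i}/W_{z_i}$. By (5),
$$(\partial_u\bar F)^2\le2n\operatorname{Var}(F\mid W)\sum_cu_c^2/W_c.\tag{9}$$

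On $\Omega$, the negative Hessian of $\log\nu$ along $H$ is at least $(\Lambda/2-4k^2)I\ge I$. Subtract a constant so that $\bar F$ has $\nu$-mean zero on $\Omega$. The Brascamp–Lieb inequality and (9) give
$$\mathbf E_\nu(\bar F^21_\Omega)\le4nkD.\tag{10}$$

Next consider the conditional law in (8), and denote its mean and variance by $\mathbf E_{ab}$ and $\operatorname{Var}_{ab}$. Let $\omega(w)=w(\sigma-w)/\sigma$, and let $w_*$ maximise $\psi$ on $[0,\sigma]$. Since $\psi\ge\psi(w)$ between $w$ and $w_*$, Cauchy–Schwarz gives
$$(\bar F(w)-\bar F(w_*))^2\le e^{-\psi(w)}\int_0^\sigma\frac1{\omega\beta}\ \int_0^\sigma(\bar F')^2\omega\beta e^\psi.$$
For $\alpha\le1/2$, with $\mathrm B$ the beta function,
$$\int_0^\sigma\beta\ \int_0^\sigma\frac1{\omega\beta}=\sigma\,\mathrm B(\alpha,\alpha)\,\mathrm B(1-\alpha,1-\alpha)\le\frac7\alpha.$$
Integrating over $w$ therefore shows that $\operatorname{Var}_{ab}\bar F\le(7/\alpha)\,\mathbf E_{ab}(\omega\bar F'^2)$. By (9), $\mathbf E_\nu\operatorname{Var}_{ab}\bar F\le14nD/\alpha$. Lemma 1 also gives
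$$\mathbf E_{ab}(\bar F^21_{E_{ab}})\le2\operatorname{Var}_{ab}\bar F+2e^{-4K}\mathbf E_{ab}\bar F^2.$$
Summing over $a,b$ and adding (10), we obtain
$$\mathbf E_\nu\bar F^2\le(4nk+28nk^2/\alpha)D+\tfrac12\mathbf E_\nu\bar F^2.$$

Passing from $\nu$ to the true posterior costs a factor of at most $4$. By (3) and the Efron–Stein inequality given $W$,
$$\operatorname{Var}_\pi F\le n^2\,\mathbf E\operatorname{Var}(F\mid W)\le n^2\sum_i\mathbf E\operatorname{Var}(F\mid z_{-i},W)\le n^2\sum_i\mathbf E\operatorname{Var}(F\mid z_{-i}).$$
So the label chain has spectral gap at least $n^{-3}$. Its eigenvalues are nonnegative, and each state has probability at least $(\alpha/(2k(n+1)))^n\ge n^{-2n}$. After $\lceil2n^4\log n\rceil$ steps, its distance from stationarity is therefore at most $n^{-n}$.

It remains to treat the values. Couple the sampler with a stationary copy so that their labels agree at that time with probability at least $1-n^{-n}$. This coupling need not be Markovian. From then on, use the same label moves, copying choices and fresh values in both chains, for $n^2$ blocks of $n^2$ steps. With probability $1-o(1)$, every coordinate is updated in every block.

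Condition on the labels and the updated coordinates, and trace a final value backwards through its copies. In each block the trace ends in a shared fresh draw with probability at least $\alpha/(\alpha+n)\ge n^{-3/2}$. The chance that any of the $n$ traces survives is at most $n(1-n^{-3/2})^{n^2}=o(1)$. Hence the chains agree with probability $1-o(1)$ by time $n^5$. $\diamond$

We turn to the lower bound. From now on $v_c=g_c-1/k$ refers to the counts. Call a label vector *good* if
$$|v|_\infty\le1/(2k)\quad\text{and}\quad|Qv|_\infty\le1/k.$$
Given $W$, the count $n_c$ is a sum of independent indicators with mean $nW_c+O(ns)$. Lemma 1 and Hoeffding's inequality show that
$$\mathbf P\big(W\in\Omega,\ |g-W|_\infty\le n^{-1/3}\big)\ge1-e^{-3K}.\tag{11}$$
By (2) and (3), the labels are good on this event.

For two label vectors $z,z'$, put
$$\delta_c=n_c-n'_c,\qquad\gamma=\frac{\Lambda}{k(M+n)},\qquad U=\gamma|\delta|_1,\qquad L=n^{2/3}.$$
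Write $\Delta$ for the increment in one step.

**Lemma 3** *Let $z,z'$ be good, and couple their next steps in any way. Then*
$$n\,\mathbf E(\Delta\delta)=d+e,\qquad\text{where}\quad d_c=-\gamma\rho\,kg'_c\,(N\delta)_c,\quad|e|_1\le7U+1.\tag{12}$$
*Moreover,*
$$n\,\mathbf P(\Delta\delta_c\ne0)\ge|\delta_c|/2\qquad\text{whenever }|\delta_c|\ge L.\tag{13}$$

**Proof.** The normalising constant in (1) is $(M+n)\,g\cdot f_i-f_i(z_i)$. Hence
$$p_i(c)=\frac{g_cf_i(c)}{g\cdot f_i}+\frac{g_c-1_{\{z_i=c\}}}{M+n}+O(s/n).$$
By (4),
$$\sum_i\frac{f_i(c)}{g\cdot f_i}=n-\Lambda\big((Qv)_c-v\cdot Qv\big)+O(ns^3).$$
Since $ng_c-n_c=-Mv_c$, it follows that
$$n\,\mathbf E(\Delta n_c)=\sum_ip_i(c)-n_c=-Mv_c-\Lambda g_c\big((Qv)_c-v\cdot Qv\big)+O(ns^3).$$
Subtract the same formula for $z'$. Up to $O(ns^3)$, the result is
$$-\frac{M\delta_c}{M+n}-\gamma k\,\delta_c\big((Qv)_c-v\cdot Qv\big)-\gamma kg'_c\big(\delta_c+\rho(N\delta)_c-\delta\cdot Q(v+v')\big).$$
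We have $|v\cdot Qv|=|g\cdot Qv|\le1/k$ and $kg'_c\le3/2$. So the terms other than $d$ have total $\ell^1$ norm at most $7U$. Since $kns^3\to0$, this proves (12).

The probability that $n_c$ decreases is $n^{-1}\sum_{i:z_i=c}(1-p_i(c))=n_c(1-g_c)/n+O(s)$. For the two chains, these probabilities differ by at least $(1-3/k)|\delta_c|/n-O(s)$. If just one of the two counts decreases, then $\delta_c$ changes. As $ns=o(L)$, (13) follows. $\diamond$

We now define the distance. Let $\varphi$ be the even convex function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(u)=1/(|u|+L)$. Thus $\varphi'(u)=\log(1+u/L)$ for $u\ge0$. Put
$$\kappa=n^{-1/6},\qquad y=\delta-\kappa N\delta,\qquad\Phi=\sum_c\varphi(y_c).$$
The curvature of $\varphi$ turns the unavoidable fluctuations (13) into upward drift. The small correction in $y$ makes the drift $d$ increase $\Phi$ at cells where $\delta$ is nearly zero. Finally, set
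$$\Phi_*=\frac{K^{10}}\gamma,\qquad\lambda=\frac{\gamma}{K^8(\log n)^3}.$$

On the relevant range, $|\varphi'|\le\log n$ and $\varphi(u)\ge|u|-2L$. Also $\kappa q\to0$ and $\gamma kL\to0$. Consequently,
$$\Phi\le2\Phi_*\ \Longrightarrow\ U\le3K^{10},\qquad\Phi\ge\Phi_*\ \Longrightarrow\ U\ge1.\tag{14}$$

**Lemma 4** *Let $z,z'$ be good, with $\Phi_*\le\Phi\le2\Phi_*$. Under every coupling of their next steps, $\mathbf E(e^{-\lambda\Delta\Phi})\le1$.*

**Proof.** We have $|\Delta\delta|_1\le4$ and $|\Delta y|_1\le5$, and $|\Delta y_c|\ge1/2$ whenever $\Delta\delta_c\ne0$. Define
$$\Gamma_c=\frac{n\,\mathbf P(\Delta\delta_c\ne0)}{32(|y_c|+L)},\qquad A_c=\varphi'(y_c)d_c+\Gamma_c.$$
By (12), $|\kappa N(d+e)|_1=O(\kappa qKU)\le U$. Taylor's formula therefore gives
$$n\,\mathbf E(\Delta\Phi)\ge\sum_cA_c-9U\log n+\sum_c\Gamma_c.\tag{15}$$

Next, $|\Delta\Phi|\le5\log n\cdot1_{\{\Delta\delta\ne0\}}$. Goodness gives $|y_c|+L\le2(M+n)/k=2K^8/\gamma$. Hence
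$$\lambda\,n\,\mathbf E\big((\Delta\Phi)^2\big)\le\frac{1600}{\log n}\sum_c\Gamma_c\le\sum_c\Gamma_c.$$
In view of (15) and the inequality $e^{-u}\le1-u+u^2$ for $|u|\le1$, it suffices to prove
$$\sum_cA_c\ge9U\log n.\tag{16}$$

Put $t_c=\kappa|(N\delta)_c|$, and note that $|d_c|\le\frac32\rho U\le5/K$. Every cell falls under at least one of the following cases.

(i) $|\delta_c|\ge\max(L,t_c/2)$. Then $|y_c|+L\le4|\delta_c|$, so $\Gamma_c\ge1/256$ by (13). Thus $A_c\ge1/512\ge|d_c|$.

(ii) $t_c\ge2L$ and $|\delta_c|<t_c/2$. Then $y_c$ has the sign of $d_c$, and $|y_c|\ge L$. Thus $A_c\ge|d_c|\log2$.

(iii) $t_c<2L$. Then $|d_c|\le3\gamma L/\kappa$. The sum of $|d_c|$ over these cells is at most $3\Lambda n^{-1/6}=o(1/\log n)$.

Let $S=\{c:|\delta_c|\ge\kappa|\delta|_1\}$. Since $t_c\le\kappa|\delta|_1$ and $\kappa|\delta|_1\ge\kappa/\gamma\ge L$, all cells of $S$ fall under (i). Therefore
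$$\sum_cA_c\ge\max\Big(\frac{|S|}{512},\ \frac{|d|_1}2\Big)-1.$$
If $|S|>q/8$, then (16) follows from $q\ge K^{12}$ and $U\le3K^{10}$.

If $|S|\le q/8$, we use the expansion of sparse vectors by incidence matrices (cf. Berinde et al., 2008). For each $c\in S$, at least $q+1-|S|$ rows of $N$ have a one in column $c$ and in no other column of $S$. The part of $\delta$ outside $S$ has $\ell^1$ norm at most $k\kappa|\delta|_1$, and $k\kappa\to0$. Hence
$$|N\delta|_1\ge\Big(\frac{7q}8(1-k\kappa)-(q+1)k\kappa\Big)|\delta|_1\ge\frac q2|\delta|_1.$$
As $kg'_c\ge1/2$, this gives $|d|_1\ge KU/4$. Since $K\ge(\log n)^4$ and $U\geq1$, (16) follows again. $\diamond$

**Proof of Theorem 2.** Lemma 2 gives the mixing bound. For the other claim, consider any Markovian coupling of the *label chains*, started independently from $\pi$. We show that even their counts are unlikely to agree by time $e^K$.

Each chain is stationary. By (11), both are good at all times up to $e^K$, except with probability $O(e^{-2K})$.

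We claim that initially $\Phi>2\Phi_*$, except with probability $O(e^{-3K})$. Attach independent posterior weights $W,W'$ to the two starting states. If the event in (11) holds for both and $\Phi\le2\Phi_*$, then (14) gives $|W-W'|_1\le4K^2/k$. Fix $W'$, and measure volume in the first $k-1$ coordinates. This $\ell^1$ ball has volume at most $(CK^2/k^2)^{k-1}$, and the expression in (6) is at most $2^k$ on $\Omega$.

For comparison, take the Euclidean ball of radius $\Lambda^{-1/2}$ about the centre of the simplex. It lies inside the simplex and has volume at least $(C\sqrt{k\Lambda})^{-(k-1)}$. The expression in (6) is at least $e^{-1}$ there, because $\prod_ckW_c\le1$. So the $\nu$-probability of the part of the $\ell^1$ ball within $\Omega$ is at most
$$(C'K^6/\sqrt k)^{k-1}\le e^{-3K}.$$
This proves the claim.

When the counts agree, $\Phi=0$. To get there, $\Phi$ must descend through $[\Phi_*,2\Phi_*]$, in steps of size at most $5\log n$. By Lemma 4, $e^{-\lambda\Phi}$ is a supermartingale as long as $\Phi$ stays in this interval and both states are good. By optional stopping, the probability that a complete descent through good states begins at a given time is at most
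$$\exp\big(-\lambda(\Phi_*-5\log n)\big)\le\exp\big(1-K^2/(\log n)^3\big)\le e^{-3K}.$$
Summing over starting times and adding the exceptional probabilities gives $O(e^{-2K})\le e^{-K}$. $\diamond$

Petrone, Roberts and Rosenthal (1998) also considered perfect sampling based on the refinement order on configurations, that is, on the partitions of the coordinates into groups with equal values. One might hope that another order would work when the likelihood is not flat. In the present model, the configuration together with the labels is a finite Markov chain, and we can rule out all the usual candidates at once.

**Corollary** *In the model of Theorem 2, the following hold.*

*(a) For any representation of the sampler or the label chain by i.i.d. random maps, the composition of $\lfloor e^K\rfloor$ maps is constant with probability at most $e^{-K}$.*

*(b) Neither the label chain nor the chain of labelled configurations is stochastically monotone for any partial order having a greatest or a least element.*

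**Proof.** Applying the same maps to two independent stationary states gives a Markovian coupling. This proves (a), since forward and backward compositions have the same law.

For (b), we adapt the height argument of Propp and Wilson (1996). Suppose that such an order exists, with a greatest element, say. Start $Z$ there, and start $X$ and $Y$ independently in stationarity. Stochastically ordered laws on a finite partially ordered set have an ordered coupling (Strassen, 1965). By first moving $Z$, and then moving $X$ and $Y$ conditionally on that move, we obtain a Markovian coupling with $X_t,Y_t\le Z_t$ for all $t$.

Let $R(z)\le n^{2n}$ be the number of states below $z$. Then
$$\mathbf P(X_t\ne Z_t)\le\mathbf ER(Z_t)-\mathbf ER(X_t)\le n^{2n}\,2^{-\lfloor t/\tau\rfloor},$$
and likewise for $Y$. So $X$ and $Y$ agree at time $n^7<e^K$ with probability $1-o(1)$. This contradicts the bound just proved for the labels. $\diamond$

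## 4 Examples.

**(a) Binomial mixtures.** Suppose that the numbers of trials are bounded, and that $\Theta$ is an interval of length $O(n^{-1/2})$ about a fixed point of $(0,1)$. Then $\varepsilon=O(n^{-1/2})$. For fixed $M$ and any data, Theorem 1 gives $\mathbf E(T)=O(\tau^3n^{3M})$.

**(b) Gaussian location mixtures.** Take the kernel $N(\theta,1)$ and $\Theta=[-b/\sqrt n,\,b/\sqrt n]$, with $b$ fixed. Under the model, $\max_i|x_i|\le2\sqrt{\log n}$ with probability tending to one. On that event we may take $\varepsilon=(4b+o(1))\sqrt{\log n/n}$, and so $\mathbf E(T)\le\tau^3n^{3M+6b^2+o(1)}$. Theorem 1 thus covers the usual scale of local alternatives.

**(c) Finite mixtures.** The model of Theorem 2 is a mixture of $k$ known, strictly positive densities on a finite set. When $K=\lceil(\log n)^4\rceil$, the number of components is only a power of $\log n$. The likelihood is strictly log-concave in the weights and is maximised at their prior mean. The failure of coupling therefore needs no conflict between the prior mean and the data.

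## 5 Final remarks.

For the random scan with fixed $M$, the guarantee that rapid mixing can be proved by a Markovian coupling extends from flat likelihoods to likelihood ratios $1+O(\sqrt{\log n/n})$. It fails a polylogarithmic factor further out. Theorem 1 compares the meeting time with $\tau$, and does not itself assert that $\tau$ is small.

The model in Theorem 2 is constructed for each $n$, and the result is asymptotic. We have not optimised the exponents $5$ and $1/400$. We do not know whether the same obstruction occurs for a fixed Gaussian or binomial kernel.

Finally, the lower bound concerns couplings which are Markovian at every single update of the random scan. It does not cover couplings of whole blocks of updates, the systematic scan, or the sampler of MacEachern (1994).
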